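# Training iterates can match the model exponential moving average in nonconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonconvex losses with a Lipschitz Hessian, the model exponential moving average (EMA) of clipped Adam attains the optimal stochastic rate $T^{-2/7}$. At the *training iterates*, the points where gradients are computed, the published dimension-free rate is the $T^{-1/4}$ of SGD. We close this gap with an optimizer whose $t$-th gradient query satisfies $\mathbb E\|\nabla F(x_t)\|=O(t^{-2/7})$ at every time $t$, with no logarithmic factor and no dependence on the dimension. The same rate is attainable in every moment of order $q<7/4$. This threshold is sharp: for $7/4<q\le2$, the best exponent is $4/(4q+7)$, and a separate output model is polynomially better than the training iterates of any optimizer. The main tool is a recursion in which averaged models at one scale supply the gradient queries at the next.

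## 1 Introduction

A stochastic optimizer for a loss $F:\mathbb R^d\to\mathbb R$ computes gradients at points $x_1,x_2,\dots$, which we call its **training iterates**. Many training pipelines also keep a second model that is used only for output, most often the **model EMA**.

Ahn and Cutkosky (2024) gave a theoretical reason for this practice. They proved that the EMA of clipped Adam is optimal for nonsmooth, smooth and second-order smooth nonconvex losses. For two of the three classical criteria, the second model is dispensable. For smooth losses, the iterates of SGD are already optimal. For Goldstein stationarity, the queries of Cutkosky et al. (2023) are close enough to their average to inherit its guarantee. For second-order smooth losses, however, the EMA has expected gradient norm $O(T^{-2/7})$, and no comparable bound is known for the training iterates of any method.

Does the optimal rate require a model other than the one being trained? Running Adam and then moving to its EMA does not settle the question. To reach accuracy $T^{-2/7}$, the run must occupy a constant fraction of the $T$ steps, and its own queries count. We prove the following.

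> **Theorem 1 (Informal).** For second-order smooth losses, there is an optimizer whose current training iterate has expected gradient norm $O(t^{-2/7})$ at every time $t$. This optimal rate is attainable in the $q$-th moment for every $q<7/4$ (Section 5), and for no $q>7/4$ (Section 6).

At a high level, we implement a regularized Newton method. At gradient norm $\varepsilon$, each step has a budget of $O(\varepsilon^{-2})$ samples. The two direct implementations fail. Accelerated gradient descent needs about $\varepsilon^{-1/4}$ gradient estimates per step, and each uses the whole budget if its gradient has size $\varepsilon$. Finite differences can amplify the signal, but they query points with gradients as large as $\sqrt\varepsilon$.

We use probes at all scales. A long probe has a large gradient, so it needs few samples, and it resolves the directions of high curvature. After those directions are filtered out, a shorter probe has a smaller gradient and can be sampled for longer. One Newton step makes about $(w/\varepsilon)^{1/4}$ probes with gradient norm $w$, each with about $w^{-2}$ samples. The fraction of the budget spent at gradient norm $w$ is therefore about $(\varepsilon/w)^{7/4}$.

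### 1.1 Related work

The complexity $\varepsilon^{-7/2}$ has been obtained, sometimes up to logarithms, for averaged SGD (Fang et al., 2019), for normalized momentum with extrapolated queries (Cutkosky and Mehta, 2020), and through online-to-nonconvex conversion (Cutkosky et al., 2023; Zhang and Cutkosky, 2024; Ahn and Cutkosky, 2024). He (2024) extends extrapolation to higher-order smoothness. All these guarantees concern a sequence other than the queries. For the queries themselves, we know of no published dimension-free bound better than the $T^{-1/4}$ of Ghadimi and Lan (2013).

The closest work is by Drori and Shamir (2020), who asked which ingredients are needed to beat $\varepsilon^{-4}$. They showed that SGD without aggregation cannot do so for a broad family of step sizes, even on convex quadratics. Our theorem shows that this barrier does not extend to the iterates of general optimizers.

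Our algorithm draws on several existing ideas. Its recursion is modeled on recursive preconditioning (Spielman and Teng, 2014) and accelerated proximal point methods (Güler, 1992). It turns a failed convex solve into a direction of negative curvature, as in Carmon et al. (2017). Its momentum loop ends in either a large decrease or a good average, as in Li and Lin (2023). Regularizing by the square root of the gradient norm appears in Mishchenko (2023). The new ingredient is to match the length of each probe to its depth in the recursion, which controls the gradient at every query.

Our lower bound uses the zero-chains and random rotations of Carmon et al. (2020, 2021) and the Bernoulli oracles of Arjevani et al. (2020, 2023). The exact-oracle lower bound $\varepsilon^{-7/4}$ is due to Zhou (2026), and to Zhang et al. (2026) for randomized methods. We use a short variant of Zhou's block chain and prove the properties that we need.

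## 2 Setting for training iterates

We use the second-order smooth setting of Ahn and Cutkosky (2024). All norms are Euclidean or operator norms.

**Assumption 2.** The positive numbers $\Delta,G,H,\sigma$ are known, and the following hold.

- **Initial gap.** $F(x_0)-\inf F\le\Delta$.
- **Lipschitzness.** $\|\nabla F(x)\|\le G$ for all $x$.
- **Second-order smoothness.** $\nabla^2F$ is $H$-Lipschitz.
- **Noise.** A query at $x$ uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.

**Definition 3 (Training iterates).** An optimizer is any randomized rule for choosing queries from past replies. Its $t$-th training iterate $x_t$ is the point of its $t$-th query. Every query counts, so a minibatch of size $n$ contributes $n$ iterates.

For the upper bound, we replace $F$ by $\sqrt H\,F(\cdot/\sqrt H)$. This preserves gradient norms, sets $H=1$, and replaces $\Delta$ by $\Delta\sqrt H$. For a unit vector $u$, Taylor's theorem gives $\tau\|\nabla^2F(x)u\|\le2G+\tau^2/2$ for all $\tau>0$. Hence $\|\nabla^2F\|\le L:=2\sqrt G$. Write $S=G+\sigma$.

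The algorithm has an integer parameter $m$, always larger than a suitable absolute constant. Set
$$
\Lambda=m^2+1,\qquad \theta=\Lambda^{-2},\qquad \alpha=\theta^6,\qquad J=\lceil\log_2(2/\theta)\rceil,\qquad \nu=\frac{\log(8mJ)}{2\log\Lambda}.
$$
Then $1/4<\nu\le1/2$, and $\nu\to1/4$ as $m\to\infty$. A confidence parameter $\delta\le1/200$ will depend only on $m$. In the upper bound, $C$ denotes constants that depend only on $m$.

## 3 Estimating a gradient at its own scale

Our first component leaves a point quickly when its gradient is large. We use the following median-of-means guarantee (Minsker, 2015). In any dimension, for $p\le1/2$, a batch of $O((1+\sigma^2/\tau^2)\log(1/p))$ samples estimates the mean within distance $\tau$ with probability at least $1-p$.

Fix a target $\varepsilon\le G$. The *levels* are the numbers $2^j\varepsilon$ for $0\le j\le j_{\max}:=\lceil\log_2(G/\varepsilon)\rceil$.

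**Algorithm 1: $\mathrm{Est}(y,\rho)$, for $\rho\ge\varepsilon$.** Run the following *stage* at each level $w$, from largest to smallest.

1. Estimate $\nabla F(y)$ from fresh samples, within $\alpha w$ and with failure probability $\delta(\varepsilon/w)^4$.
2. Let $\hat g$ be the projection of this estimate onto the ball of radius $3w$ around $0$.
3. Return $\hat g$ if $\|\hat g\|\ge w$ or $w\le\rho$.

A stage *fails* if the error in step 1 exceeds $\alpha w$. We allow a constant failure probability at the lowest levels, which avoids a logarithmic loss. The damage is controlled by the largest failed level.

**Lemma 4 (Estimation).** In a collection of calls to $\mathrm{Est}$, let $w_*$ be the largest level of a failed stage, or $0$ if none fails. Each call satisfies the following.

1. It reaches level $w$ only if $\|\nabla F(y)\|\le3\max(w,w_*)$.
2. Its output obeys $\|\hat g-\nabla F(y)\|\le\alpha\max(\rho,\|\hat g\|)+6w_*$.

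*Proof.* Let $w'=\max(w,w_*)$. If $w'$ is the top level, then $G\le w'$. Otherwise the stage at $2w'$ was accurate and did not return, so $\|\nabla F(y)\|\le2w'(1+\alpha)\le3w'$.

Suppose the call returns at level $w>w_*$. By part 1 the projection cannot increase the error, which is then at most $\alpha w\le\alpha\max(\rho,\|\hat g\|)$. If it returns at $w\le w_*$, both vectors have norm at most $3w_*$. ∎

## 4 Recursive averaging solves the Newton system

Fix a base point $x$ and a number $\gamma_0$ with $\theta^2\gamma_0^2\ge\varepsilon$. Put
$$
A=\nabla^2F(x),\qquad\gamma_k=\Lambda^k\gamma_0,\qquad\rho_k=\theta^2\gamma_k^2 .
$$
At depth $k$ we solve $(A+\gamma_kI)s=b$, using probes whose gradients have size $O(\rho_k)$.

**Algorithm 2: Recursive averaging.**

$\mathrm{Solve}_k(b)$:

1. If $b=0$ or $\gamma_k\ge L/\theta$, return $b/\gamma_k$.
2. Set $s=0$ and $r=b$. While $\|r\|>\theta\|b\|/2$, and at most $J$ times, update
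$$
s\leftarrow s+\mathrm{Sweep}_k(r),\qquad
r\leftarrow b-\gamma_ks-\frac{\|b\|}{\rho_k}\,\mathrm{Est}\Big(x+\frac{\rho_k}{\|b\|}s,\ \rho_k\Big).
$$
3. Return $s$.

$\mathrm{Sweep}_k(r)$:

1. Set $p_0=v_0=0$. For $i=0,\dots,8m-1$, compute
$$
z_i=\mathrm{Solve}_{k+1}\big(r+m^2\gamma_k(p_i+v_i)\big),\qquad p_{i+1}=2z_i-p_i,\qquad v_{i+1}=2(z_i-p_i)-v_i .
$$
If $\|v_{i+1}\|>2\|r\|/(m\gamma_k)$, halt the entire recursion and *report* $(p_{i+1}/\|p_{i+1}\|,\,k)$, with the convention $0/0=0$.
2. Return the average $\bar z=\frac1{8m}\sum_iz_i$.

A sweep is a momentum method without friction, discretized by the implicit midpoint rule. This rule conserves energy on every quadratic, convex or not. A large velocity therefore certifies negative curvature, and a small final velocity certifies that the averaged model has a small residual.

**Lemma 5 (Newton step or negative curvature).** Suppose that no stage fails and $\|\nabla F(x)\|\le\theta^4\gamma_0^2$. Then $\mathrm{Solve}_k(b)$ does one of the following.

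- It returns $s$ with $\|(A+\gamma_kI)s-b\|\le\theta\|b\|$ and $\gamma_k\|s\|\le64\|b\|$.
- It reports $(u,j)$ with $\|u\|=1$, $\langle u,Au\rangle\le-\gamma_j/2$ and $\|Au\|\le\theta^{-2}\gamma_j$.

See Appendix A for the proof. Each additional depth multiplies the number of probes by at most $8mJ=\Lambda^{2\nu}$ and their gradient scale by $\Lambda^2$. This gives the exponent $\nu\approx1/4$.

## 5 Recursive averaging leads to optimal training iterates

### 5.1 From Newton steps to descent

A Newton step may reduce the gradient while barely changing the loss. We therefore measure progress by
$$
\Phi(x)=F(x)+\tfrac{\theta^4}{5}\|\nabla F(x)\|^{3/2}.
$$
By the trapezoid rule, $\Phi(x+s)-\Phi(x)\le\Psi(\nabla F(x),\nabla F(x+s),s)$, where
$$
\Psi(g,g',s)=\tfrac12\langle g+g',s\rangle+\tfrac1{12}\|s\|^3+\tfrac{\theta^4}{5}\big(\|g'\|^{3/2}-\|g\|^{3/2}\big).
$$
Thus two gradient estimates suffice to test a step.

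**Algorithm 3: One round from $x$.**

1. Compute $g=\mathrm{Est}(x,\varepsilon)$. If $\|g\|\le\varepsilon$, return $x$.
2. Run $\mathrm{Solve}_0(-g)$ with $\gamma_0=\theta^{-4}\|g\|^{1/2}$. Let $s$ be its output. If it reports $(u,k)$ instead, let $s=\gamma_ku/2$.
3. For $s'\in\{s,-s\}$, compute $g'=\mathrm{Est}(x+s',\varepsilon)$, and return $x+s'$ if
$$
\Psi(g,g',s')\le-\theta^5\max(\|g\|,\|g'\|)^{3/2}.
$$
4. If neither test passes, return $x$.

Define the *$q$-cost* of a procedure as the expected sum of $\|\nabla F\|^q$ over its queries.

**Lemma 6 (One round).** For a suitable $\delta=\delta(m)$, a round from any $x$ makes at most $CS^2\varepsilon^{-2}$ queries. For $0\le q\le2$, its $q$-cost is at most
$$
CS^2\varepsilon^{q-2}\sum_{j=0}^{j_{\max}}(j+1)\,2^{j(q+\nu-2)}.\tag{1}
$$
Its output $x^+$ satisfies
$$
\mathbb E[\Phi(x^+)-\Phi(x)]\le-\tfrac14\theta^5\varepsilon^{3/2}\Big(\mathbf 1\{\|\nabla F(x)\|\ge2\varepsilon\}-\tfrac1{100}\Big).\tag{2}
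$$

See Appendix B.1 for the proof. When $q<2-\nu$, the sum in (1) is bounded. The round then costs no more than if its whole budget were spent at gradient norm $O(\varepsilon)$.

### 5.2 A guarantee at every time

By (2), $O(\Delta\varepsilon^{-3/2})$ rounds find an $O(\varepsilon)$-stationary point with constant probability. We repeat this in epochs with decreasing $\varepsilon$. Starting each run at a random time in its epoch turns its total cost into a bound at each fixed time. Appendix B.2 gives the construction and the proof.

> **Theorem 7.** Suppose that Assumption 2 holds.
>
> **(a)** For each $1\le q<7/4$, there is an optimizer whose training iterates satisfy
> $$
> \big(\mathbb E\|\nabla F(x_t)\|^q\big)^{1/q}\le C_q\left(\frac{(G+\sigma)^2\Delta\sqrt H}{t}\right)^{2/7}\qquad\text{for every }t\ge t_0 .
> $$
> Here $C_q$ depends only on $q$, and $t_0$ depends only on $q,\Delta,G,H,\sigma$.
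>
> **(b)** For each $7/4\le q\le2$ and $\eta>0$, there is an optimizer for which the same moment is $O(t^{-4/(4q+7)+\eta})$, uniformly in the dimension.

At $q=1$, part (a) matches the leading term of the EMA guarantee of Ahn and Cutkosky (2024) in every problem parameter. That guarantee concerns an averaged model at a random time. Theorem 7 concerns the point being queried, at any prescribed time.

## 6 When a separate output model is necessary

### 6.1 Optimality

Define $\beta(q)=\min\{\tfrac27,\ \tfrac4{4q+7}\}$. The two terms agree at $q=7/4$.

> **Theorem 8.** Fix $\Delta,G,H,\sigma>0$ and $q\in[1,2]$. There is $c>0$ such that, for all sufficiently large $T$ and every optimizer, some instance of Assumption 2 satisfies
> $$
> \Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^q\Big)^{1/q}\ge c\,T^{-\beta(q)}.
> $$

See Appendix C for the proof. A better exponent at every time would give a better time average, so both exponents in Theorem 7 are optimal.

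**Corollary 9 (Value of a second model).** For a separate output computed from $T$ queries, the optimal rate is $\Theta(T^{-2/7})$ in every moment $q\in[1,2]$. Its exponent exceeds the optimal exponent for training iterates exactly when $q>7/4$.

### 6.2 Noise that shrinks with the gradient

Controlling the gradient at the queries also determines an ordinary sample complexity.

**Corollary 10.** Replace the variance bound in Assumption 2 by $\sigma^2\|\nabla F(x)\|^q$, with $0<q\le2$. The number of queries needed to find an $\varepsilon$-stationary point with probability $3/4$ is $\Theta(\varepsilon^{q-7/2})$ for $q<7/4$, and $\varepsilon^{-7/4-o(1)}$ for $q\ge7/4$.

Both corollaries are proved in Appendix C.3.

## 7 Discussion

The results separate three roles in the optimal rate.

- **Model averaging.** Every sweep returns an average, and this average determines the next query. In the first moment, nothing is lost by feeding averages back into training in this way.
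- **Momentum.** Momentum lets a sweep cross a curvature ratio $\Lambda$ in $O(\sqrt\Lambda)$ steps. This is why the upper bound reaches the threshold $7/4$.
- **Gradient spikes.** For any $q<7/4$, Theorem 7 gives the tail bound $\mathbb P(\|\nabla F(x_t)\|\ge\lambda t^{-2/7})=O(\lambda^{-q})$. By Theorem 8, no optimizer guarantees such a tail with $q>7/4$. The unavoidable benefit of a separate output model is that it is shielded from these spikes.

Our optimizer establishes what is possible and is not a practical replacement for Adam. Its constants are large, it needs the problem parameters, and it uses restarts, idle steps and internal random selection. For $q\ge7/4$, the bounds match only up to an arbitrarily small loss in the exponent. It also remains open whether training iterates can attain the optimal rate for the $(\lambda,\varepsilon)$-stationarity criterion of Zhang and Cutkosky (2024) on general nonsmooth losses.

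# Appendix

In Appendices A and B.1, $O(\cdot)$ hides only absolute constants, independent of $m$.

## A Proof of the recursive solver guarantee (Lemma 5)

We use downward induction on $k$. The case $b=0$ is trivial. If $\gamma_k\ge L/\theta$, the residual is $\|Ab\|/\gamma_k\le\theta\|b\|$, as required. Now assume the lemma at depth $k+1$. A report from a deeper call is valid by induction, so we may assume that those calls return.

### Analysis of a sweep

We claim that $\mathrm{Sweep}_k(r)$ either makes a valid report or returns $\bar z$ with
$$
\|(A+\gamma_kI)\bar z-r\|\le\tfrac14\|r\|,\qquad\gamma_k\|\bar z\|\le32\|r\|.\tag{3}
$$
Rescale $A$ and the vectors so that $\gamma_k=\|r\|=1$. Let $Q(p)=\frac12\langle p,(A+I)p\rangle-\langle r,p\rangle$. The updates give
$$
z_i=\tfrac12(p_i+p_{i+1}),\qquad p_{i+1}-p_i=v_i+v_{i+1}.
$$
The residual of the $i$-th inner solve is
$$
\xi_i:=(A+\Lambda I)z_i-r-m^2(p_i+v_i)=\nabla Q(z_i)+\tfrac{m^2}2(v_{i+1}-v_i).\tag{4}
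$$
Before a report, $\|v_i\|\le2/m$, and hence $\|p_i\|\le32$. The input of each inner solve therefore has norm at most $34\Lambda$. By induction,
$$
\|z_i\|=O(1),\qquad\|\xi_i\|\le34\Lambda\theta=O(m^{-2}),\qquad\|Az_i\|=O(m^2).
$$
In particular, $\|v_{i+1}\|=O(1)$ even at a reporting step.

If there is no report, then $\|\bar z\|\le32$. Since $\nabla Q$ is affine, averaging (4) gives
$$
\|\nabla Q(\bar z)\|\le O(m^{-2})+\frac{m^2}{16m}\|v_{8m}\|\le O(m^{-2})+\frac18\le\frac14 .
$$
This proves (3).

Now consider a report. Since $Q$ is quadratic,
$$
Q(p_{i+1})-Q(p_i)=\langle\nabla Q(z_i),v_i+v_{i+1}\rangle
=\langle\xi_i,v_i+v_{i+1}\rangle-\tfrac{m^2}2\big(\|v_{i+1}\|^2-\|v_i\|^2\big).
$$
Summing shows that the reporting point $p$ has $Q(p)\le-2+O(1/m)\le-3/2$. Using $\|p\|\le1+\|p\|^2/4$, we obtain
$$
\langle p,Ap\rangle\le-3-\|p\|^2+2\|p\|\le-1-\tfrac12\|p\|^2 .
$$
This gives the curvature bound, and also $\|p\|\,\|Ap\|\ge1$. The recursion for $p_i$ gives $\|Ap\|\le2\sum_i\|Az_i\|=O(m^3)$. Therefore
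$$
\|Ap\|/\|p\|\le\|Ap\|^2=O(m^6)\le\theta^{-2},
$$
and the report is valid.

### Analysis of the refinement loop

Normalize $\|b\|=1$, and let $R=b-(A+\gamma_kI)s$ be the true residual. We show that after $j$ updates,
$$
\|r\|\le2^{-j},\qquad\|r-R\|\le\theta/16,\qquad\gamma_k\|s\|\le64(1-2^{-j}).
$$
This holds for $j=0$. Consider an update, which occurs only if $\|r\|>\theta/2$, and mark the new values with primes.

By (3), $s'$ satisfies the required norm bound, and $\|R'\|\le\|r\|/4+\theta/16\le1$. Hence $\|As'\|\le66$. Taylor's theorem gives
$$
\|\nabla F(x+\rho_ks')-\rho_kAs'\|\le\theta^4\gamma_0^2+\tfrac12\rho_k^2(64/\gamma_k)^2=O(\theta^2)\rho_k .
$$
Thus the probe has gradient norm at most $67\rho_k$, and its estimation error is $O(\alpha)\rho_k$ by Lemma 4. It follows that $\|r'-R'\|=O(\theta^2)\le\theta/16$, and
$$
\|r'\|\le\|r\|/4+\theta/8\le\|r\|/2 .
$$
This completes the induction on $j$. Since $2^{-J}\le\theta/2$, the loop ends with $\|r\|\le\theta/2$, and so $\|R\|\le\theta$. ∎

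## B Proof of the upper bound

### B.1 Proof of Lemma 6

Let $w_*$ be the largest failed level in the round, or $0$ if no stage fails.

**Counting stages.** Whether or not stages fail, there are at most $(8mJ)^k=\Lambda^{2\nu k}$ calls to $\mathrm{Solve}_k$. Each makes at most $J$ direct calls to $\mathrm{Est}$, with parameter $\rho_k\ge\Lambda^{2k}\varepsilon$.

Such a call reaches level $w$ only if $\rho_k\le4w$. Below the top level this follows from the stopping rule. At the top level it follows from $\rho_k<L^2=4G$. Summing over $k$ and adding the three calls in Algorithm 3, there are at most $C(w/\varepsilon)^\nu$ stages at level $w$.

A union bound gives $\mathbb P(w_*=w)\le C\delta(\varepsilon/w)^3$. Hence
$$
\mathbb P(w_*>0)\le\mathbb E(w_*/\varepsilon)^{3/2}\le\mathbb E(w_*/\varepsilon)^2\le C\delta,\tag{5}
$$
where this $C$ does not depend on $\delta$.

**Cost.** Every level is at most $2G$. A stage at $w=2^j\varepsilon$ therefore uses at most $C(j+1)S^2w^{-2}\log(1/\delta)$ queries. By Lemma 4, their gradient norm is at most $3w(1+w_*/\varepsilon)$. Summing over stages and using (5) proves (1). The same sum with $q=0$ bounds the number of queries deterministically.

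**Accepted steps.** Suppose $s'$ is accepted, and let $\bar a=\max(\|g\|,\|g'\|)>\varepsilon$. The test implies $\|s'\|^3/12\le\bar a\|s'\|+\bar a^{3/2}$, so $\|s'\|\le4\sqrt{\bar a}$.

By Lemma 4, both estimates have error at most $e=\alpha\bar a+6w_*$. Replacing them by the true gradients changes $\Psi$ by $O(e\sqrt{\bar a}+e^{3/2})$. Since $\alpha=\theta^6$, Young's inequality gives
$$
\Phi(x+s')-\Phi(x)\le-\tfrac12\theta^5\bar a^{3/2}+Cw_*^{3/2},\tag{6}
$$
again with $C$ independent of $\delta$.

**Some step is accepted.** Suppose that $w_*=0$ and $\|\nabla F(x)\|\ge2\varepsilon$. Then $a:=\|g\|>\varepsilon$ and $\|\nabla F(x)\|\le2a\le\theta^4\gamma_0^2$, so Lemma 5 applies.

*Case 1: the solver returns $s$.* Put $\lambda=\gamma_0\|s\|/a\le64$, so that $\|s\|=\lambda\theta^4\sqrt a$. Suppose both tests reject. Since $As=-g-\gamma_0s+O(\theta a)$, the estimates at $x\pm s$ are
$$
g_+=-\gamma_0s+O(\theta a),\qquad g_-=2g+\gamma_0s+O(\theta a).
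$$
With weights $3/4$ and $1/4$, the terms $\langle g,s\rangle$ cancel:
$$
\tfrac34\Psi(g,g_+,s)+\tfrac14\Psi(g,g_-,-s)
\le\theta^4a^{3/2}\Big[-\tfrac{\lambda^2}2+\tfrac15\Big(\tfrac34\lambda^{3/2}+\tfrac14(2+\lambda)^{3/2}-1\Big)+O(\theta)\Big].
$$
Use $\lambda^{3/2}\le(\lambda+\lambda^2)/2$ and the second-order Taylor bound on $(2+\lambda)^{3/2}$. The inner parenthesis is then at most
$$
-\tfrac14+\lambda+\tfrac12\lambda^2\le-\tfrac18+\tfrac52\lambda^2 .
$$
So the square bracket is at most $-1/40+O(\theta)$. Since $\|g_\pm\|\le67a$, one of the tests passes for large $m$, a contradiction.

*Case 2: the solver reports $(u,k)$.* Write $\gamma=\gamma_k$. Then $s=\gamma u/2$ and $a\le\theta^8\gamma^2$. The Taylor remainder in $\nabla F(x+s)$ has norm at most $\gamma^2/8$. Together with $\|As\|\le\theta^{-2}\gamma^2/2$, this gives $\bar a\le\theta^{-2}\gamma^2$. Consequently,
$$
\Psi(g,g',s)\le\Big(-\tfrac1{16}+\tfrac1{32}+\tfrac1{96}+O(\theta)\Big)\gamma^3\le-\theta^2\gamma^3\le-\theta^5\bar a^{3/2}.
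$$
The three fractions come from the curvature, the Taylor remainder and $\|s\|^3/12$. The test passes.

**Conclusion.** A round that accepts no step leaves $\Phi$ unchanged. By (5) and (6),
$$
\mathbb E[\Phi(x^+)-\Phi(x)]\le-\tfrac12\theta^5\varepsilon^{3/2}(1-C\delta)\,\mathbf 1\{\|\nabla F(x)\|\ge2\varepsilon\}+C\delta\varepsilon^{3/2}.
$$
Choosing $\delta$ so that $C\delta\le\theta^5/400$ proves (2). ∎

### B.2 Proof of Theorem 7

**One run.** Define $\mathrm{Run}(\varepsilon)$ as follows.

1. From $x_0$, run SGD with step size $\tau=\min\{1/L,\ \Delta^{4/3}/(L\sigma^2),\ \Delta^{-1/3}\}$ for $\lceil\Delta^{-1/3}/\tau\rceil$ steps. Pick one of its query points uniformly.
2. From that point, perform $N=\lceil2000\,\theta^{-5}\Delta\varepsilon^{-3/2}\rceil$ rounds. Pick one of their starting points $y$ uniformly.
3. Return $y$ if $\|\mathrm{Est}(y,\varepsilon)\|\le3\varepsilon$. Otherwise return nothing.

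Each SGD step changes the expected loss by at most $-\frac\tau2\mathbb E\|\nabla F\|^2+\frac12L\tau^2\sigma^2$. The point chosen in step 1 thus has $\mathbb EF\le F(x_0)+\Delta$ and $\mathbb E\|\nabla F\|^2\le4\Delta^{4/3}$. Hence it satisfies $\mathbb E\Phi-\inf F\le5\Delta$.

Summing (2) now gives $\mathbb P(\|\nabla F(y)\|\ge2\varepsilon)\le2/100$. The last estimate has a failed stage with probability at most $2\delta$. So the run returns a point with probability at least $7/8$. Lemma 4 and the argument for (5), applied to that last estimate, give
$$
\mathbb E\big[\|\nabla F(y)\|^2\,\mathbf 1\{\text{the run returns }y\}\big]\le C\varepsilon^2 .\tag{7}
$$
The length of step 1 does not depend on $\varepsilon$. For $\varepsilon$ below a problem-dependent $\varepsilon_0$, Lemma 6 therefore shows that the run makes at most $CS^2\Delta\varepsilon^{-7/2}$ queries.

Let $K_q(\varepsilon)$ be the $q$-cost of the run. If $q<7/4$, choose $m=m(q)$ with $q+\nu<2$. Then (1) gives
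$$
K_q(\varepsilon)\le C_qS^2\Delta\,\varepsilon^{q-7/2}.
$$
If $q\ge7/4$, choose $m$ with $\nu<1/4+\eta$. Then
$$
K_q(\varepsilon)=O\big(\varepsilon^{-3/2-\nu}\log^2(1/\varepsilon)\big)=O(\varepsilon^{-7/4-\eta}).
$$

**Epochs.** Let $\varepsilon_j=2^{-j}\varepsilon_0$. In part (a), take $T_j=\lceil C_qS^2\Delta\varepsilon_j^{-7/2}\rceil$. In part (b), take $T_j$ of order $\varepsilon_j^{-q-7/4-\eta}$. With large enough constants, $T_j$ bounds the length of $\mathrm{Run}(\varepsilon_j)$, and $K_q(\varepsilon_j)\le T_j\varepsilon_j^q$.

Epoch $j$ lasts $2T_j$ steps and has a resting point $y_j$, with $y_0=x_0$. After a uniformly random delay in $\{0,\dots,T_j-1\}$, it executes an independent copy of $\mathrm{Run}(\varepsilon_j)$. At all other steps it queries $y_j$ and discards the reply. The next resting point $y_{j+1}$ is the returned point if there is one, and $y_j$ otherwise.

Let $D_j=\mathbb E\|\nabla F(y_j)\|^2/\varepsilon_j^2$. Independence and (7) give $D_{j+1}\le4C+D_j/2$. Hence, for all $j$ beyond a problem-dependent index,
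$$
\mathbb E\|\nabla F(y_j)\|^2\le9C\varepsilon_j^2 .\tag{8}
$$
Fix a time $t$ in such an epoch. The delay is independent of the run, so each query of the run lands at time $t$ with conditional probability at most $1/T_j$. Therefore
$$
\mathbb E\|\nabla F(x_t)\|^q\le\mathbb E\|\nabla F(y_j)\|^q+\frac{K_q(\varepsilon_j)}{T_j}\le C\varepsilon_j^q .
$$
The epoch lengths grow geometrically, so $t=O(T_j)$. Solving for $\varepsilon_j$ and undoing the normalization $H=1$ proves both parts. ∎

## C Proof of the lower bound

In Appendices C.1 and C.2, $c$ and $C$ denote absolute constants.

### C.1 Two chains

**Definition 11.** A smooth function $f:\mathbb R^N\to[0,\infty)$ is a *chain of size $n$ and length $N$* if the following hold.

1. If $z_j=0$ for all $j>k$, then $\partial_jf(z)=0$ for all $j>k+1$.
2. $f(0)\le Cn$, $\|\nabla^2f\|\le\ell:=Cn^{1/3}$ and $\|\nabla^3f\|\le C$.
3. $\|\nabla f(z)\|\ge c$ whenever $|z_N|\le1/2$.
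4. $f\le Cn(1+\|\nabla f\|^2)$ everywhere.

Carmon et al. (2020) construct a smooth function on $\mathbb R^n$ with property 1, $|f|\le12n$ and $\|\nabla f\|_\infty\le23$. Its second and third derivatives are bounded by absolute constants, and $\|\nabla f(z)\|>1$ whenever $|z_n|<1$. See also Arjevani et al. (2023, Lemma 2). Adding $12n$ gives the **short chain**, with $N=n$.

**Lemma 12 (Long chain).** For every $n$ there is a chain of size $n$ and length $N\ge n^{7/6}$.

*Proof.* Let $M=\lfloor n^{1/6}\rfloor$, let $\mathcal L$ be the Laplacian of the path on $M$ vertices, and put $Q=I+2M^2\mathcal L$.

The vector $w=Q^{-1}e_1$ is nonnegative by the maximum principle, and its entries sum to $1$. Summing the last $M-j$ equations of $Qw=e_1$ gives $2M^2(w_j-w_{j+1})=\sum_{l>j}w_l\in[0,1]$. Thus all entries lie in $[\frac1{2M},\frac3{2M}]$. Set $a=e_1/\sqrt{w_M}$ and $b=e_M/\sqrt{w_M}$. Then
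$$
a^\top Q^{-1}b=1,\qquad a^\top Q^{-1}a\le3,\qquad\|Q^{-1}a\|^2=\|Q^{-1}b\|^2\le3 .
$$

Define $W$ by $W(0)=0$ and $W'(s)=3s(1-s)^2/(1+s^2)$. We have $W'(s)\le3s$ for $s\le0$, $W'(s)\le4/9$ for $s\le1$, and $|W'(s)-3s|\le6$. Also $W''$ and $W'''$ are bounded.

Order the variables as $(y_1,s_1,\dots,y_n,s_n)$, with $y_i\in\mathbb R^M$ and $s_i\in\mathbb R$. Thus $N=n(M+1)$. Put $s_0=1$, $s_{n+1}=0$, and
$$
f=\psi(s)+\frac12\sum_{i=1}^n\omega_i^\top Q\omega_i,\qquad
\psi(s)=\sum_{i=1}^n\big(W(s_i)-s_{i-1}s_i\big),\qquad
\omega_i=y_i-Q^{-1}(s_{i-1}a+s_ib).
$$
On expanding, the products $s_{i-1}s_i$ cancel. Only consecutive coordinates interact, and they do so bilinearly. Since $W'(0)=0$, property 1 follows.

The change of variables $(s,y)\mapsto(s,\omega)$ and its inverse are $C$-Lipschitz. This gives the derivative bounds in property 2, and
$$
\|\nabla f\|^2\ge c\Big(\|\nabla\psi\|^2+\sum_i\|Q\omega_i\|^2\Big).
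$$
The function $\psi$ is a quadratic form with Hessian between $I$ and $5I$, plus a $7\sqrt n$-Lipschitz function that vanishes at $0$. Hence $\|s\|\le\|\nabla\psi\|+7\sqrt n$ and $-Cn\le\psi\le C(n+\|\nabla\psi\|^2)$. Also $f(0)\le3/2$ and $Q\succeq I$. After subtracting $\inf f$, properties 2 and 4 hold.

For property 3, suppose that $|\partial_i\psi|=|W'(s_i)-s_{i-1}-s_{i+1}|\le1/8$ for all $i$. If the smallest coordinate $s_j$ is negative, then $3s_j\ge W'(s_j)\ge2s_j-1/8$. So all $s_i\ge-1/8$. Now $s_{i-1}\ge1$ implies $W'(s_i)\ge3/4$, which forces $s_i>1$. By induction $s_n>1$. Therefore $|s_n|\le1/2$ implies $\|\nabla\psi\|>1/8$. ∎

### C.2 Each coordinate is revealed at a cost

**Lemma 13.** There is $c_1=c_1(\Delta,G,H)>0$ with the following property. Let $f$ be a chain of size $n=\lfloor c_1\varepsilon^{-3/2}\rfloor\ge1$ and length $N$. For every $T$ and $\sigma>0$, there is a random instance of Assumption 2 on which every optimizer satisfies
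$$
\mathbb P\Big(\min_{t\le T}\|\nabla F(x_t)\|<c\varepsilon\Big)\le\frac14+\frac RN .
$$
Here $R$ may be any of the following:

- (i) $T$;
- (ii) $4\sigma^{-q}\sum_{t\le T}\mathbb E\|\nabla F(x_t)\|^q$, for any $q\in[1,2]$;
- (iii) $CT\varepsilon^2/\sigma^2$, if $f$ is the short chain.

Moreover, the oracle is exact wherever $\|\nabla F\|<c\varepsilon$.

*Proof.* **The loss.** Let $U=(u_1,\dots,u_N)$ have uniformly random orthonormal columns in $\mathbb R^d$. Write $z=U^\top x$ and $P_k=I-\sum_{j\le k}u_ju_j^\top$. Define
$$
E(x)=f(z)+\tfrac12\|P_Nx\|^2,\qquad\bar F=2\sqrt{n(n+E)},\qquad\text{so that}\quad\nabla\bar F=\frac{\nabla E}{\sqrt{1+E/n}} .
$$
Since $E\ge0$ is $\ell$-smooth, $\|\nabla E\|^2\le2\ell E$. The chain rule then gives
$$
\|\nabla\bar F\|\le\sqrt{2\ell n}\le Cn^{2/3},\qquad\|\nabla^3\bar F\|\le C\big(1+\ell^{3/2}/\sqrt n\big)\le C,\qquad\bar F(0)-\inf\bar F\le Cn .
$$
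Take $x_0=0$ and $F(x)=\varepsilon r\bar F(x/r)$, with $r=C\sqrt{\varepsilon/H}$. For small $c_1$, this loss satisfies Assumption 2. We work with $\bar F$ and noise level $\bar\sigma=\sigma/\varepsilon$ from now on.

**Progress.** Fix a small $\zeta\le1/(4\sqrt N)$. Call $j$ *active* at $x$ if $|z_j|>\zeta(1+\|P_jx\|)$. This test depends only on $x,u_1,\dots,u_j$. Let $k=k(x)$ be the largest active index, or $0$ if there is none.

If $k<N$, then either $\|P_Nx\|\ge1$ or $|z_N|\le1/2$. In both cases $\|\nabla E\|\ge c$. Property 4 gives $E\le Cn(1+\|\nabla E\|^2)$, so after decreasing $c$,
$$
k(x)<N\quad\Longrightarrow\quad\|\nabla\bar F(x)\|\ge c.\tag{9}
$$

**The oracle.** Let $z^k$ be $z$ with the coordinates after $k$ set to zero. Define
$$
\Xi(z,p)=\frac{U\nabla f(z)+p}{\sqrt{1+(f(z)+\|p\|^2/2)/n}},\qquad\Gamma=\Xi(z^k,P_kx).
$$
Note that $\nabla\bar F(x)=\Xi(z,P_Nx)$. By property 1, $\Gamma=V+hu_{k+1}$, where $h$ is $\partial_{k+1}f(z^k)$ divided by the denominator of $\Gamma$. Both $V$ and $h$ depend only on $x,u_1,\dots,u_k$. If $k=N$, set $h=0$; then $\Gamma=\nabla\bar F(x)$.

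We claim that, for some $K$ depending only on $n$ and $N$,
$$
\|\nabla\bar F(x)-\Gamma\|\le K\zeta,\qquad|h|\le\|\nabla\bar F(x)\|+2K\zeta.\tag{10}
$$
All indices after $k$ are inactive, so
$$
\|z-z^k\|=\|P_kx-P_Nx\|\le\sqrt N\zeta(1+\|P_kx\|)\le2\sqrt N\zeta(1+\|P_Nx\|).
$$
The derivative of $\Xi$ has norm at most $C\ell(1+\|p\|^2/(2n))^{-1/2}$. Along the segment between the two arguments, $\|p\|\ge\|P_Nx\|$. This proves the first bound. The second follows because $h$ differs from $\langle\Gamma,u_{k+1}\rangle$ by at most $|z_{k+1}|(1+\|P_kx\|^2/(2n))^{-1/2}\le K\zeta$.

Let $B,B'$ be independent Bernoulli variables with means $\pi=\min(1,2h^2/\bar\sigma^2)$ and $\pi'=\min(1,2K^2\zeta^2/\bar\sigma^2)$. The oracle returns
$$
V+\frac B\pi\,hu_{k+1}+\frac{B'}{\pi'}\big(\nabla\bar F(x)-\Gamma\big),
$$
with the middle term omitted if $h=0$. It is unbiased and has variance at most $\bar\sigma^2$. It is exact when $k=N$, which by (9) proves the last assertion of the lemma.

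**Coupling.** Consider an ideal process with a counter $\kappa$, initially $0$. It computes $k$ using only the indices $j\le\kappa$, and it omits the $B'$ term. It increments $\kappa$ when $k=\kappa$ and $B=1$. This process can sample $u_{\kappa+1}$ at the moment of the increment. Hence, given its history, the remaining columns are uniformly distributed.

At one of its queries $x$, an index $j>\kappa$ is active only if $\langle u_j,x\rangle^2>\frac12\zeta^2\|P_{j-1}x\|^2$. Given also $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of the range of $P_{j-1}$. By Markov's inequality, this event has probability at most $2/(\zeta^2(d-N))$.

Run the real and ideal processes with shared randomness. Outside an event of probability
$$
T\pi'+\frac{2TN}{\zeta^2(d-N)},
$$
they agree and $k(x_t)\le\kappa$ at every query. Choosing $\zeta$ small and then $d$ large makes this probability at most $1/8$.

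Outside that event, (9) shows that a query with $\|\nabla\bar F\|<c$ requires at least $N$ successes $B=1$. Its probability is thus at most $\frac18+\frac1N\sum_t\mathbb E\pi(x_t)$.

Now (i) follows from $\pi\le1$, and (iii) from $|h|\le23$. For (ii), (10) gives
$$
\pi\le2(|h|/\bar\sigma)^q\le4\big(\|\nabla\bar F\|/\bar\sigma\big)^q+4(2K\zeta/\bar\sigma)^q .
$$
For small $\zeta$, the last term sums to at most $1/8$ over the $T$ queries. ∎

### C.3 Proofs of Theorem 8 and its corollaries

**Theorem 8.** First use the short chain, with $\varepsilon$ a small constant multiple of $T^{-2/7}$. Bound (iii) gives $R/N\le1/4$. With probability at least $1/2$, all $T$ queries have gradient norm at least $c\varepsilon$. This proves the lower bound $\Omega(T^{-2/7})$.

Next use the long chain with $\varepsilon=T^{-4/(4q+7)}$, so that $N=\Omega(\varepsilon^{-7/4})=\Omega(T\varepsilon^q)$. By (ii), either $\sum_t\mathbb E\|\nabla F(x_t)\|^q\ge\sigma^qN/16$, or with probability at least $1/2$ all queries have gradient norm at least $c\varepsilon$. In both cases the sum is $\Omega(T\varepsilon^q)$.

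Each bound holds on average over $U$, and hence for some fixed $U$. ∎

**Corollary 9.** The resting point in Theorem 7(a) attains the rate $T^{-2/7}$ in the second moment, by (8). For the lower bound, treat the output as one more query in the short-chain argument. The comparison then follows from Theorems 7 and 8. ∎

**Corollary 10.** In $\mathrm{Est}$, size the stage at level $w$ for variance $\sigma^2(3w)^q$. Until a call has a failure, Lemma 4 shows that this variance bound is valid at its current stage. Since $w_*$ depends only on the first failure of each call, (5) and (2) still hold. In the initial SGD phase, use the variance bound $\sigma^2G^q$.

The number of queries per round is now bounded by (1), up to problem-dependent constants. Thus $\mathrm{Run}(\varepsilon/2)$ uses $O(\varepsilon^{q-7/2})$ queries for $q<7/4$, and $O(\varepsilon^{-7/4-\eta})$ queries for $q\ge7/4$ and any $\eta>0$. Its selected point is $\varepsilon$-stationary with probability at least $0.98$.

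For the lower bounds, apply Lemma 13 with $\sigma^2$ replaced by $\sigma^2(c\varepsilon)^q$. This oracle is admissible because it is exact wherever $\|\nabla F\|<c\varepsilon$. Treat the output as a final query. The short chain with (iii) gives $\Omega(\varepsilon^{q-7/2})$, and the long chain with (i) gives $\Omega(\varepsilon^{-7/4})$. ∎
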